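# Wigner time-delay in many-orbital disordered conductors: freezing transition and log-normal tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Starting from the law of the intensity profile of a random scattering state, we prove large deviation asymptotics for the Wigner time-delay and the largest proper time-delay of a spatially extended conductor. The conductor is Wegner's Gaussian $n$-orbital model at the band centre ($\beta=1,2$), with $n\to\infty$, on a graph of bounded degree whose size is at most a small power of $n$. We show that the freezing transition found by Texier and Majumdar for a chaotic cavity occurs in every such geometry, and that the frozen phase is governed by an explicit convex action. For wires, and for films with weak hopping, this gives the log-normal and power-law tails of the $\sigma$-model theory of anomalously localised states, with the predicted constants. On a fixed graph the power law is set by a minimal cut, and we find the logarithm of the tail probability up to $o(n)$.

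---

The time that a wave spends in a complex sample is encoded in the energy dependence of the $N\times N$ scattering matrix $S(E)$. The eigenvalues $\tau_1\ge\dots\ge\tau_N$ of $Q=-iS^\dagger\partial_ES$ are the proper time-delays. Their average $\tau_W$, the Wigner time-delay, is proportional to the density of states of the open sample (see [1] for a review).

For a chaotic cavity the joint law of the proper times is known [2]. Texier and Majumdar [3] studied it at large $N$ as a Coulomb gas and discovered a freezing transition. Lowering $\tau_W$ below its mean requires a collective move of the proper times and costs $e^{-cN^2}$. Raising it to $s>1$ times its mean is done by a single proper time, while the others stay frozen. This has probability

$$\exp\Big\{-\frac{\beta N}{2}\big[\ln N+\ln(s-1)-1-2\ln2\big]\Big\},\tag{1}$$

in line with the power law conjectured in [4].

A cavity has no spatial structure. In a diffusive conductor, long times are attributed to anomalously localised states, whose intensity is far larger inside the sample than at the contacts. Altshuler, Kravtsov and Lerner [5] predicted log-normal tails for relaxation times. Muzykantskii and Khmelnitskii [6] obtained such tails from a saddle point of the supersymmetric $\sigma$-model, a method developed further in [7,8]. It predicts a log-normal law in wires, and a power law followed by a log-normal law in films. Similar tails for time-delays have heuristic and numerical support [9], and exact time-delay laws have been found for one-dimensional and quasi-one-dimensional models [10].

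On the rigorous side, Spencer and Zirnbauer [11] treated the bosonic sector of the $\sigma$-model, and delocalisation theorems such as [12] describe typical states. We know of no proof of the predicted tails for a metallic sample. For a general geometry there is also no known joint law of proper times from which a Coulomb gas analysis could start. Here we prove the freezing transition and the tails, for time-delays, directly from the Hamiltonian.

We use the $n$-orbital model [13]. Let $V$ be a set of $K$ cells, each with $n$ orbitals. Let $J$ be a symmetric $V\times V$ matrix with non-negative entries such that

$$\gamma_v:=1-\sum_wJ_{vw}\ge0 .$$

The Hamiltonian $H$ is a centred Gaussian matrix of size $nK$, real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$), with independent entries up to symmetry. An off-diagonal entry joining cells $v$ and $w$ has variance $J_{vw}/n$, and is circularly symmetric if $\beta=2$. A diagonal entry in cell $v$ has variance $2J_{vv}/\beta n$.

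Cells with $\gamma_v>0$ are the *contacts*, and each of their orbitals is coupled to one channel. If $\Gamma=WW^\dagger$ is the diagonal matrix equal to $\gamma_v$ on cell $v$, then $S(E)=1-2iW^\dagger(E-H+i\Gamma)^{-1}W$. We work at $E=0$, where $Q=2W^\dagger G^\dagger GW$ with $G=(i\Gamma-H)^{-1}$. We absorb the factor $2$ in the unit of time. The proper times are then the non-zero eigenvalues of

$$D=G\Gamma G^\dagger=-\operatorname{Im}G,$$

and the Heisenberg time is $\tau_H=nK$. We write $T=\operatorname{Tr}D=N\tau_W$.

Let $\mathcal R=\max_v[(1-J)^{-1}]_{vv}\ge1$, the largest resistance between a cell and the leads. The matrix $J$ may depend on $n$. We fix $j_0>0$ and $0<\varepsilon<1/2$ and assume throughout:

- **(H1)** The graph of $J$ is connected and has both contact and non-contact cells. Every $J_{vv}$, and every non-zero $J_{vw}$ or $\gamma_v$, is at least $j_0$.
- **(H2)** $K^2\mathcal R^3\le n^{1-\varepsilon}$.

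For a profile $u\in\mathbb R^V$ we call $\sum_ve^{u_v}$ its *mass*, and we define

$$\mathcal A(u)=\sum_v\Big[\ln\Big(\gamma_v+\sum_wJ_{vw}e^{u_w}\Big)-u_v+\gamma_v(e^{u_v}-1)\Big],\tag{2}$$

$$F(r)=\min\Big\{\mathcal A(u):\sum_ve^{u_v}\ge r\Big\},\qquad I(t)=\sup_{r>0}\Big[F(r)-\frac rt\Big].\tag{3}$$

Our results are as follows, where $\sim$ means that the ratio tends to $1$ as $n\to\infty$.

**Theorem 1 (any geometry).** *The following hold uniformly over conductors obeying* (H1) *and* (H2).

*(a) Uniformly in $t\ge n^\varepsilon K\mathcal R$,*
$$-\ln\mathbb P(\tau_1\ge t)\sim\tfrac{\beta n}2\,I(t).$$

*(b) For fixed $s_0>1$, uniformly in $s\ge s_0$,*
$$-\ln\mathbb P(T\ge s\tau_H)\sim\tfrac{\beta n}2\,I\big((s-1)\tau_H\big).$$

*(c) For fixed $s<1$ there is $c_s>0$ such that, for large $n$,*
$$-\ln\mathbb P(T\le s\tau_H)\ge c_s\,n^2/(K^2\mathcal R^3).$$

At fixed $s$, the cost is at least of order $n^{1+\varepsilon}$ below $s=1$. Above $s=1$ it is $O(n\ln n)$ and equals the cost of one proper time carrying the whole excess. This is the freezing transition.

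Next take the box $V=\{1,\dots,L\}^d$, with $J_{vw}=j$ between neighbours and $J_{vv}=1-2dj$, for a fixed $0<j<1/2d$. Its boundary cells are the contacts. The parameter corresponding to the conductance of the $\sigma$-model is $g=4njL^{d-2}$.

**Theorem 2 (wires, films, bulk samples).** *Let $L\to\infty$ with $L\le n^\alpha$, where $\alpha<1/5$ if $d=1$ and $\alpha<1/2d$ if $d\ge2$. Let $t\ge n^\varepsilon L^{\max(d,2)}$.*

*For $d=1$, with $\varphi(b)=\ln[1+2j(\cosh b-1)]$,*
$$\tfrac{\beta n}2I(t)\sim\tfrac{\beta n}{2}L\,\varphi\Big(\frac2L\ln\frac t{L^2}\Big),\qquad\text{which is}\ \sim\frac{\beta g}2\ln^2\frac t{L^2}\ \text{ if }\ \ln t=o(L).\tag{4}$$

*For $d=2$, if $j\le1/4\pi$ and $\ln t/\ln L\to a\in(2,\infty)$,*
$$\tfrac{\beta n}2I(t)\sim\begin{cases}2\pi\beta g\,\ln(t/L^2)&2<a\le4,\\[2pt] \dfrac{\pi\beta g}{4}\,\dfrac{\ln^2t}{\ln L}&4\le a\le1/\pi j,\\[6pt] \beta n\Big(2\ln t-\dfrac{\ln L}{\pi j}\Big)&a\ge1/\pi j.\end{cases}\tag{5}$$

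*For $d\ge3$, $\ \tfrac{\beta n}2I(t)\sim\beta dn\ln t$.*

The log-normal law in (4) and the first two lines of (5) are the laws predicted for relaxation times in [6,7], with the same constants. In a wire, for $s\ge s_0>1$ and $\ln(ns)=o(L)$, they give

$$\mathbb P(T\ge s\tau_H)=\exp\Big\{-(1+o(1))\frac{\beta g}2\ln^2(gs)\Big\}.$$

In a film our size restriction gives $\tau_H>L^6$, so the first line of (5) is seen by $\tau_1$ only. For $d\ge3$ the optimal trap is a single cell. The dominance of short scales in three dimensions was argued in [14].

Finally, for $A\subset V$ let $\partial A$ be the set of cells outside $A$ adjacent to $A$. Let $\kappa$ be the minimum of $|\partial A|$ over non-empty sets $A$ containing no contact.

**Theorem 3 (fixed conductor).** *Let $J$ obey* (H1) *and be independent of $n$. Then $b_J=\lim_{r\to\infty}[F(r)-\kappa\ln r]$ exists, and for fixed $s>1$*

$$\ln\mathbb P(T\ge s\tau_H)=-\frac{\beta n}2\Big[\kappa\ln\frac{\kappa(s-1)\tau_H}{e}+b_J\Big]+o(n).\tag{6}$$

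*Conditionally on $T\ge s\tau_H$, we have $\tau_1/\tau_H\to s-1$ in probability, and $\tau_2\le n^{2/3}$ with probability tending to $1$.*

The exponent $\beta N/2$ of (1) thus becomes $\beta\kappa n/2$, where $\kappa n\le N$ counts the orbitals in the narrowest bottleneck. Exponents fixed by a graph are also known for resonances of quantum graphs [15]. We recover (1), including its constant, as a limit of (6).

The passage to intensity variables below follows Fyodorov [16] and [11]. There it applies to an ensemble reweighted by inverse determinants. Our main observation is that the determinant needed to undo the reweighting is almost independent of the profile. Reading off an extreme eigenvalue from an annealed Gaussian integral is in the spirit of [17].

In the proofs $n$ is large, and $c,C>0$ depend only on $j_0$ and $\varepsilon$. The Hilbert–Schmidt norm is written $\|\cdot\|_2$.

***The action.–*** Add a cell $\infty$ with $u_\infty=0$ and $J_{v\infty}=\gamma_v$. Since $J$ is symmetric,

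$$\mathcal A(u)=\sum_vh_v+\sum_v\gamma_v(e^{u_v}-1-u_v),\qquad h_v=\ln\sum_wJ_{vw}e^{u_w}-\sum_wJ_{vw}u_w,\tag{7}$$

where $w$ runs over $V\cup\{\infty\}$. Let $o_v$ be the oscillation of $u$ on $\{w:J_{vw}>0\}$, and let $\psi(x)=\min(x^2,x)$. Then

$$c\,\psi(o_v)\le h_v\le\psi(o_v).\tag{8}$$

Indeed $h_v=\ln\mathbb Ee^Z$ for a centred variable $Z$ of oscillation $o_v$. The upper bound follows from $Z\le o_v$ and Hoeffding's lemma. Each atom of $Z$ has weight at least $j_0$, so $\max Z\ge j_0o_v$. Hence $\mathbb Ee^Z\ge1+j_0(e^{j_0o_v}-1-j_0o_v)$, which gives the lower bound.

**Lemma 1.**

1. *$\mathcal A$ is convex, $\mathcal A(0)=0$, and $\mathcal A(u)\ge c\,\psi(\|u\|_\infty)/\mathcal R$.*
2. *Adding to $u$ a vector with entries in $[0,a]$, $a\le1$, raises $\mathcal A$ by at most $Ca(K+\mathcal A(u))$.*
3. *If $A$ contains no contact and $a\ge0$, then $\mathcal A(u+a1_A)\le\mathcal A(u)+a|\partial A|$. Hence $F(r)\le\kappa\ln r$ for $r\ge1$, with $\kappa\le1/j_0$.*
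4. *For $r\ge K$, the minimum $F(r)$ is attained at some $u\ge0$ of mass $r$.*
5. *Fix $\varepsilon'>0$. If $r'\ge r\ge Kn^{\varepsilon'}$ and $\theta=\ln(2r'/r)/\ln(r/K)$, then $F(r')\le(1+C\theta+C\theta^2)F(r)$.*

*Proof.* (1) Convexity is clear from (2). If $\|u\|_\infty\le1$, then (8) and Cauchy–Schwarz give
$$\mathcal A(u)\ge c\sum_v o_v^2\ge c\langle u,(1-J)u\rangle\ge c\|u\|_\infty^2/\mathcal R .$$
Otherwise use $\mathcal A(u)\ge\|u\|_\infty\,\mathcal A(u/\|u\|_\infty)$.

(2) Each logarithm in (2) grows by at most $a$, and $\sum_v\gamma_ve^{u_v}\le2\mathcal A(u)+CK$ by (7).

(3) The terms of (2) with $v\in A$ do not increase, those with $v\in\partial A$ increase by at most $a$, and the others are unchanged. Taking $u=0$ bounds $F$. Taking for $A$ a single cell bounds $\kappa$.

(4) A minimiser exists by item 1. The mixed second derivatives of $\mathcal A$ are non-positive, so $\mathcal A(u\vee0)+\mathcal A(u\wedge0)\le\mathcal A(u)$. Replace $u$ by $u\vee0$, then multiply it by a factor in $[0,1]$ to make its mass equal to $r$.

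(5) Take $u$ as in item 4, and let $m$ be its maximum over the contacts. By (7) and item 3, $m\le\ln\ln r+C$. The profile $w=(u-m)_+$ vanishes on the contacts, and its oscillations are at most those of $u$. So (8) gives $\mathcal A(u+aw)\le C(1+a)^2\mathcal A(u)$. For $a\le1$, convexity improves the factor to $1+Ca$.

The cells with $e^{u_v}\ge r/2K$ carry at least half the mass, and on them $w\ge\frac12\ln(r/K)$. Thus $u+aw$ has mass at least $\frac r2(r/K)^{a/2}$. Take $a=2\theta$. ∎

**Lemma 2.** *Let $t\ge n^\varepsilon K\mathcal R$ and $r_t=tI(t)$. Then $c\ln t/\mathcal R\le I(t)\le C\ln t$. Moreover $F(r)\sim I(t)$ if $r=r_t\,t^{o(1)}$, and $I(t')\sim I(t)$ if $t'=t^{1+o(1)}$.*

*Proof.* By Lemma 1, $c\ln(r/K)/\mathcal R\le F(r)\le\kappa\ln r$ for $r\ge eK$. Also $t/K\mathcal R\ge t^c$. The bounds on $I$ follow, the lower one by taking $r=t/\mathcal R$.

Hence $r_t/K\ge t^c$, and Lemma 1(5) gives $F(r)\sim F(r_t)$ for $r=r_tt^{o(1)}$. Taking $r=r_t/\ln t$ in (3) shows that $F(r_t)\le(1+o(1))I(t)$. For $r\ge r_t\ln t$, Lemma 1(5) then gives
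$$F(r)\le C\ln^2(2r/r_t)\,I(t)<r/t .$$
So $I(t)\le F(r_t\ln t)\sim F(r_t)$.

Finally, the choice $r=t'I(t)/\ln t$ gives $I(t')\ge(1-o(1))I(t)$. The reverse inequality follows by exchanging $t$ and $t'$, with $\varepsilon/2$ in place of $\varepsilon$. ∎

To control several long-lived states at once we need matrix profiles. For positive definite $k\times k$ matrices $\rho_v$, write $(J\rho)_v=\sum_{w\in V}J_{vw}\rho_w$ and put

$$\mathcal A[\rho]=\sum_v\big[\ln\det(\gamma_v+(J\rho)_v)-\ln\det\rho_v+\gamma_v(\operatorname{tr}\rho_v-k)\big].$$

For $k=1$ and $\rho=e^u$ this is (2). Let $F_*(y)$ be the minimum of $\mathcal A(u)$ subject to $\max_ve^{u_v}\ge y$. Then $F_*\ge F$, and $F_*(y)\ge c\ln y/\mathcal R$ for $y\ge e$.

**Lemma 3.** *If $\sum_v\rho_v\ge r\,1_k$, then $\mathcal A[\rho]\ge kF_*(r/K)$. In particular $\mathcal A[\rho]\ge0$ always.*

*Proof.* Some $\rho_{v_0}$ has a unit eigenvector $z_0$ with eigenvalue at least $r/K$. For $M>0$ let $M'$ be its compression to $z_0^\perp$, and let
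$$\operatorname{sc}M=\min\{\langle z,Mz\rangle:\langle z_0,z\rangle=1\}$$
be the Schur complement. Then $\det M=\operatorname{sc}M\,\det M'$ and $\operatorname{tr}M\ge\operatorname{sc}M+\operatorname{tr}M'$, and $\operatorname{sc}$ is superadditive.

Therefore $\mathcal A[\rho]\ge\mathcal A(u)+\mathcal A[\rho']$, where $e^{u_v}=\operatorname{sc}\rho_v$. We have $e^{u_{v_0}}\ge r/K$ and $\sum_v\rho'_v\ge r\,1_{k-1}$. Induction on $k$ concludes. ∎

***Law of the intensity profile.–*** Introduce an absorption $0<\delta\le1$. Put $\Gamma_\delta=\Gamma+\delta$, $G_\delta=(i\Gamma_\delta-H)^{-1}$ and $D_\delta=-\operatorname{Im}G_\delta=G_\delta\Gamma_\delta G_\delta^\dagger$. Multiplying out gives

$$D_\delta^{-1}=\Gamma_\delta+H\Gamma_\delta^{-1}H,\qquad\det D_\delta^{-1}=\frac{|\det(H-i\Gamma_\delta)|^2}{\det\Gamma_\delta}.\tag{9}$$

Let $\xi$ be an $nK\times k$ standard Gaussian matrix independent of $H$, real for $\beta=1$ and complex for $\beta=2$. The columns of $x=D_\delta^{1/2}\xi$ are $k$ random scattering states. Their intensity profile is $\rho_v=x_v^\dagger x_v/n$, where $x_v$ is the block of $x$ in cell $v$.

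**Lemma 4.** *Let $k\le n/2$ and $\Lambda=k^2K\ln(n/\delta)$. For every Borel set $\Omega$ of profiles,*

$$\ln\mathbb P(\rho\in\Omega)\le-\tfrac\beta2(n-k-1)\inf_\Omega\mathcal A+CnkK\delta+C\Lambda.\tag{10}$$

*If $k=1$, $r\ge K$ and $\delta\le1/nr$, then*

$$\ln\mathbb P\Big(\sum_v\rho_v\ge r\Big)\ge-\tfrac{\beta n}2F(r)-C\Lambda.\tag{11}$$

*Proof.* By (9), the density of $x$ averaged over $H$ is proportional to

$$e^{-\frac\beta2\|\Gamma_\delta^{1/2}x\|_2^2}\ \mathbb E\Big[|\det(H-i\Gamma_\delta)|^{\beta k}\,e^{-\frac\beta2\|\Gamma_\delta^{-1/2}Hx\|_2^2}\Big].$$

The law of $H$ is invariant under rotations within each cell. So this expression depends only on $\rho$, and we may assume that $x=(y,0)$ is supported on the first $k$ orbitals of each cell. Write accordingly
$$H=\begin{pmatrix}A&B^\dagger\\B&H'\end{pmatrix},$$
with $A$ of size $kK$. The blocks $A,B,H'$ are independent, and $Hx=(Ay,By)$ does not involve $H'$.

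We have $\det(H-i\Gamma_\delta)=\det(H'-i\Gamma_\delta)\det\Sigma$, where $\Sigma=A-i\Gamma_\delta-B^\dagger(H'-i\Gamma_\delta)^{-1}B$. Since $\operatorname{Im}\Sigma\le-\delta$ and $\|(H'-i\Gamma_\delta)^{-1}\|\le1/\delta$,

$$\delta^{kK}\le|\det\Sigma|\le\delta^{-kK}\big(3+\|A\|_2^2+\|B\|_2^2\big)^{kK}.$$

After inserting either bound, $H'$ contributes the factor $\mathbb E|\det(H'-i\Gamma_\delta)|^{\beta k}$. This factor does not depend on $x$, so we need not compute it.

The rows of $By$ are independent, and the $n-k$ rows in cell $v$ have covariance $(J\rho)_v$. Hence

$$\mathbb E\,e^{-\frac\beta2\|\Gamma_\delta^{-1/2}By\|_2^2}=\prod_v\det\Big(1+\frac{(J\rho)_v}{\gamma_v+\delta}\Big)^{-\beta(n-k)/2}.$$

Under the law tilted by this exponential, $(A,B)$ is centred Gaussian with a smaller covariance. The moment of order $m=\beta k^2K$ of $3+\|A\|_2^2+\|B\|_2^2$ is therefore at most $(CmkK)^m\le e^{C\Lambda}$.

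The quadratic form $\frac\beta2\|\Gamma_\delta^{-1/2}Ay\|_2^2$ in $A$ has real rank at most $\beta k^2K$ and mean at most $2k\sum_v\operatorname{tr}\rho_v/\delta$. The expectation of its negative exponential thus lies between $(1+4k\sum_v\operatorname{tr}\rho_v/\delta)^{-k^2K}$ and $1$.

Including the Wishart Jacobian, $\rho$ has Lebesgue density $\Theta\,\Pi/Z$, where $Z=\int\Theta\,\Pi\,d\rho$ and

$$\Pi=\prod_v\frac{(\det\rho_v)^{\beta(n-k+1)/2-1}\;e^{-\frac{\beta n}2[(\gamma_v+\delta)\operatorname{tr}\rho_v-k\gamma_v]}}{\det(\gamma_v+\delta+(J\rho)_v)^{\beta(n-k)/2}},$$

$$e^{-C\Lambda}\Big(1+\sum_v\operatorname{tr}\rho_v\Big)^{-k^2K}\le\Theta\le e^{C\Lambda}.$$

Comparing with the definition of $\mathcal A[\rho]$,

$$\Pi\le e^{C\Lambda}\,e^{-\frac\beta2(n-k-1)\mathcal A[\rho]}\prod_v(\det\rho_v)^{\beta-1}e^{-\delta\operatorname{tr}\rho_v}.$$

The last product has integral at most $e^{C\Lambda}$, being a product of multivariate gamma integrals. Since $\mathcal A\ge0$, this gives $Z\le e^{C\Lambda}$. Integrating only over $\|\rho_v-1\|\le1/n$ gives $Z\ge e^{-CnkK\delta-C\Lambda}$. This proves (10).

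For (11), take $u$ from Lemma 1(4) and integrate over $\ln\rho\in u+[0,1/n]^V$. There $\gamma_v+(J\rho)_v\ge1$, so
$$\Pi\prod_v\rho_v\ge\exp\Big\{-\tfrac{\beta n}2\Big(\mathcal A[\rho]+\delta K+\delta\sum_v\rho_v\Big)\Big\}.$$
By Lemma 1(2,3), $n\mathcal A[\rho]\le nF(r)+C(K+\ln r)$ on this set. Together with $Z\le e^{C\Lambda}$, this gives (11). ∎

***Counting long-lived states.–*** The matrix $G$ exists almost surely. Let $\sigma_1\ge\sigma_2\ge\dots$ be its singular values. For $k\le n/2$, $\lambda\ge1$ and $r\ge K$ we claim that

$$\ln\mathbb P(\sigma_k\ge\lambda)\le-\tfrac\beta2(n-k-1)\,kF_*(r/K)+\frac{Cnkr}\lambda+Ck^2K\ln(n\lambda).\tag{12}$$

Take $\delta=1/\lambda$. If $\sigma_k\ge\lambda$, then $G_\delta^{-1}=G^{-1}+i\delta$ has $k$ singular values at most $2/\lambda$. So $D_\delta\ge\delta G_\delta G_\delta^\dagger$ has $k$ eigenvalues at least $\lambda/4$. Given such an $H$, we have $n\sum_v\rho_v=x^\dagger x\ge\frac\lambda4\,\Xi^\dagger\Xi$ for a standard Gaussian $k\times k$ matrix $\Xi$.

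Let $a=4nr/\lambda$. The event $\|\Xi-(\sqrt a+1)1_k\|_2\le1$ has probability at least $e^{-Cka-Ck^2\ln2k}$, and it implies $\sum_v\rho_v\ge r1_k$. Now (10) and Lemma 3 give (12).

Define
$$k_1=\lceil\mathcal R\ln^5n\rceil,\quad\lambda_1=C_1K\mathcal R,\qquad k_0=\lceil\ln^4n\rceil,\quad r_0=Kn^{\varepsilon/2},\quad\lambda_0=K\mathcal Rr_0,$$
with $C_1$ a large constant. Apply (12) with $r=\sqrt\lambda$, $r=eK$ and $r=Kr_0$ in turn. Using (H2), we get

$$\mathbb P(\sigma_1\ge\lambda)\le e^{-cn\ln\lambda/\mathcal R}\quad(\lambda\ge n^{10}),\tag{13}$$
$$\mathbb P(\sigma_k\ge\lambda_1)\le e^{-cnk/\mathcal R}\quad(k\le k_1),\tag{14}$$
$$\mathbb P(\sigma_{k_0}\ge\lambda_0)\le e^{-cnk_0F(r_0)}.\tag{15}$$

We can now remove the absorption. We shall use

$$G=(1+i\delta G)G_\delta,\qquad G_\delta=(1-i\delta G_\delta)G,\qquad\|1-i\delta G_\delta\|\le1.\tag{16}$$

The norm bound holds because $1-i\delta G_\delta=G^{-1}G_\delta$ and $\|G_\delta^{-1}z\|^2=\|G^{-1}z\|^2+2\delta\langle z,\Gamma z\rangle+\delta^2\|z\|^2$.

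For $k=1$ let $X=\xi^\dagger D\xi$, the stored intensity of one random wave. Given $H$, it has the law of $\sum_i\tau_i|\xi_i|^2$.

**Proposition 5.** *$X/\tau_H\to1$ in probability, and for all $r\ge K$*

$$\Big|\ln\mathbb P(X\ge nr)+\tfrac{\beta n}2F(r)\Big|\le CK\mathcal R\ln(nr).\tag{17}$$

*Proof.* Let $\lambda=(nr)^{C_2\mathcal R}$ and $\delta=\lambda^{-3}$. By (16), $|X-n\sum_v\rho_v|\le\delta\sigma_1^2\|\xi\|^2$. This is at most $1$ unless $\sigma_1>\lambda$ or $\|\xi\|^2>\lambda$. By (13), that event has probability at most $e^{-cC_2n\ln(nr)}$. For large $C_2$ it is negligible, since $F(r)\le\kappa\ln r$ and $K\mathcal R=o(n)$.

Apply (10) at mass $r-1/n$ and (11) at mass $r+1/n$. By Lemma 1(2), these shifts change $nF$ by at most $C(K+\ln r)$. This proves (17).

For the first claim take $r=K$ and fix $0<\eta<1$. A profile whose mass differs from $K$ by more than $\eta K$ has action at least $c\eta^2/\mathcal R$. By (10) and (H2), such profiles have vanishing probability. ∎

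***Typical values and deviations for $s<1$.–*** Given $H$, the variable $X$ has mean $T$ and variance at most $2\sigma_1T$. By (14), $\sigma_1\le\lambda_1=o(\tau_H)$ with probability tending to $1$. Proposition 5 therefore gives $T/\tau_H\to1$ in probability.

Fix a small $\eta>0$ and set $\delta=\eta/\lambda_1$. Let $y_1\ge y_2\ge\dots$ be the eigenvalues of $G_\delta\Gamma G_\delta^\dagger$, so that $y_1\le1/\delta$, and let $Y=\sum_iy_i$. We use two standard facts on singular values $s_i$ [18]. First, $s_{i+k}(MM')\le s_{k+1}(M)s_i(M')$. Second, the $i$-th largest eigenvalue of the Hermitian part of $M$ is at most $s_i(M)$. With (16), they give

$$y_i\le\tau_i\le\sigma_i,\qquad\tau_{i+k}\le(1+\delta\sigma_{k+1})^2y_i.\tag{18}$$

In particular $Y\le T$ always, and $T\le(1+\eta)^2Y$ when $\sigma_1\le\lambda_1$. So the median of $Y/\tau_H$ lies in $[1-2\eta-o(1),1+o(1)]$.

By the resolvent identity, $\sqrt Y=\|G_\delta\Gamma^{1/2}\|_2$ is a Lipschitz function of $H$ for the norm $\|\cdot\|_2$, with constant $\delta^{-3/2}$. By Gaussian concentration, it deviates from its median by more than $z$ with probability at most $2e^{-n\delta^3z^2/4}$. Hence

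$$\mathbb P\big(|Y/\tau_H-1|>3\eta\big)\le2\exp\Big(-\frac{c\,\eta^5n^2}{K^2\mathcal R^3}\Big).\tag{19}$$

Since $T\ge Y$, this proves Theorem 1(c).

***Deviations for $s>1$: the frozen phase.–*** Combine (18), (19) and (14) with $k=k_1$, and rename $\eta$. For each fixed $\eta>0$, outside an event of probability at most $e^{-cn\ln^5n}$,

$$\tau_1+(1-\eta)\tau_H\le T\le\sum_{i\le k_1}\tau_i+(1+\eta)\tau_H.\tag{20}$$

This expresses the freezing of the bulk. By (H2), $k_1\lambda_0=o(\tau_H)$, so (15) gives

$$T\le k_0\tau_1+(1+2\eta)\tau_H\tag{21}$$

outside an event of probability at most $e^{-cnF(r_0)\ln^4n}$.

Let $t\ge n^\varepsilon K\mathcal R$. The bracket in (3) is positive only if $K<r<t^2$. If $\ln t\le\ln^2n$, Lemma 1(5) gives $I(t)\le F(t^2)\le C F(r_0)\ln^2n$. In this range (21) therefore fails with probability at most $e^{-cnI(t)\ln n}$, which is negligible. If $\ln t>\ln^2n$, we use the trivial bound $T\le nK\tau_1$ instead.

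*Upper bound in Theorem 1(a).* If $\tau_1\ge t$, then
$$\mathbb P(X\ge nr\mid H)\ge\mathbb P(|\xi_1|^2\ge nr/t)\ge\frac{c\,e^{-\beta nr/2t}}{\sqrt{1+nr/t}} .$$
Using (17) and optimising over $r$,

$$\ln\mathbb P(\tau_1\ge t)\le-\tfrac{\beta n}2I(t)+CK\mathcal R\ln t.\tag{22}$$

The error is $o(nI(t))$ by Lemma 2 and (H2).

*Lower bound in Theorem 1(a).* Take $r=r_t\ln t$ if $\ln t\le\ln^2n$, and $r=\max(r_t\ln t,4Kt)$ otherwise. In both cases $r=r_tt^{o(1)}$. So Lemma 2 and (17) give
$$\mathbb P(X\ge nr)=e^{-(1+o(1))\beta nI(t)/2}.$$

Suppose that $\tau_1<t$ and, in the first case, that (21) holds. Then $T\le nr/4$. In the first case this uses $r\ge t/\mathcal R\ge n^\varepsilon K$ and $k_0\mathcal R=o(n)$. Moreover
$$\mathbb E[e^{\beta X/4t}\mid H]=\prod_i(1-\tau_i/2t)^{-\beta/2}\le e^{\beta T/2t}.$$
Hence $\mathbb P(X\ge nr\mid H)\le e^{-\beta nr/8t}\le e^{-\beta nI(t)\ln t/8}$, which is negligible. It follows that $\mathbb P(\tau_1\ge t)\ge\frac12\mathbb P(X\ge nr)$, and (a) is proved.

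*Proof of Theorem 1(b).* Put $t=(s-1)\tau_H$ and $\eta=(s_0-1)/4$. The event $T\ge s\tau_H$ contains the event $\tau_1\ge s\tau_H$. Conversely, if $\ln t\le\ln^2n$, it implies $\tau_1\ge t/2k_0$ unless (21) fails. If $\ln t>\ln^2n$, it implies $\tau_1\ge s$. In its range, each of these thresholds is $t^{1+o(1)}$. So (b) follows from (a) and Lemma 2. ∎

***Fixed conductors: the minimal cut.–*** We prove Theorem 3. In this part constants may depend on $J$.

Let $u$ attain $F(r)$ with $r$ large, and let it be maximal at cell $m$. Then $u_m\ge\ln(r/K)$, while $u\le\ln\ln r+C$ on the contacts, so $m$ is not a contact. By Menger's theorem, there are $\kappa$ paths from the contacts to $m$ that are disjoint except at $m$.

The first two terms of the summand in (2) are together at least $\ln j_0+u_w-u_v$ whenever $J_{vw}>0$. Take for $w$ the next cell if $v\neq m$ lies on a path, and $w=v$ otherwise. The sum telescopes along each path, and $\gamma_ve^{u_v}-u_v\ge-C$ at its starting point. Thus
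$$\kappa\ln r-C\le F(r)\le\kappa\ln r .$$

Let $b_J$ be the lower limit of $F(r)-\kappa\ln r$. Choose $r_i\to\infty$ realising it, with minimisers $u^i$ of mass $r_i$, such that each $u^i_v-\ln r_i$ converges in $[-\infty,0]$. The set $A$ of cells with a finite limit is non-empty, contains no contact, and carries a fraction $1-o(1)$ of the mass.

The profile $u^i-1_A$ has mass $(1+o(1))r_i/e$ and action $F(r_i)-|\partial A|+o(1)$. By the definition of $b_J$, this forces $|\partial A|\le\kappa$. Then for all $a\ge0$ the profile $u^i+a1_A$ has mass at least $(1-o(1))r_ie^a$ and action at most $F(r_i)+\kappa a$. So the upper limit is also $b_J$, and

$$I(t)=\kappa\ln(\kappa t/e)+b_J+o(1)\qquad(t\to\infty).\tag{23}$$

Next apply (12) with $k=2$ and $r=\lambda=n^{2/3}$:
$$\ln\mathbb P(\sigma_2\ge n^{2/3})\le-\tfrac43\cdot\tfrac{\beta n}2\kappa\ln n+O(n).$$
This is negligible on the scale of (6). By (18) and (20), we may therefore assume

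$$\tau_2\le n^{2/3},\qquad|T-\tau_1-\tau_H|\le2\eta\tau_H.\tag{24}$$

It remains to show that (22) is sharp up to $o(n)$ when $t$ is a fixed multiple of $n$. By (17) and (23),

$$\ln\mathbb P(X\ge n\kappa t)=-\tfrac{\beta n}2[I(t)+\kappa]+o(n).\tag{25}$$

Suppose that (24) holds and that $\tau_1\le yt$, with $y\ge\ln^{-2}n$. The inequality $-\ln(1-(1-\frac1n)z)\le z\ln n$ on $[0,1]$ gives
$$\mathbb E\big[e^{\beta(1-1/n)X/2yt}\mid H\big]\le n^{\beta T/2yt}=e^{O(\ln^3n)}.$$
Therefore

$$\mathbb P(X\ge n\kappa t\mid H)\le e^{-\beta n\kappa/2y+o(n)}.\tag{26}$$

We split the event in (25) according to $y=\tau_1/t$. The range $y\le\ln^{-2}n$ is negligible by (26), and the range $y\ge3$ is negligible by (22). Cut the remaining range into $n$ intervals of equal logarithmic length. By (22), (23) and (26), the interval at $y$ contributes at most
$$\exp\Big\{-\tfrac{\beta n}2\Big[I(t)+\kappa\Big(\ln y+\frac1y\Big)\Big]+o(n)\Big\}.$$

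Since $\ln y+1/y>1$ for $y\ne1$, only $|y-1|\le\eta$ contributes to (25). Using (26) once more,
$$\ln\mathbb P\big(\tau_1\ge(1-\eta)t\big)\ge-\tfrac{\beta n}2\Big[I(t)+\kappa-\frac\kappa{1+\eta}\Big]+o(n).$$
Replace $t$ by $t/(1-\eta)$ and let $\eta\to0$. This gives $\ln\mathbb P(\tau_1\ge t)=-\frac{\beta n}2I(t)+o(n)$, and (6) follows from (24). The conditional statements follow from (24) and the strict growth of (23) in $t$. ∎

To compare with [3], take the complete graph with a single contact $0$. Let $J_{0w}=1/2K$ for all $w$, and $J_{vw}=(1-1/2K)/(K-1)$ for $v,w\ne0$. Then $N=n$, $\kappa=1$, and $\gamma_0=1/2$, which is the ideal coupling. The set $A$ above is $V\setminus\{0\}$, so
$$\mathcal A(u)=\ln\frac r{2K}-u_0+\frac{e^{u_0}-1}2+\sum_{v\ne0}\ln\frac{(1-1/2K)\,r}{(K-1)e^{u_v}}+o(1).$$
This is minimal for $e^{u_0}=2$ and $u$ constant on $A$. The bracket in (6) becomes
$$\ln N+\ln(s-1)-1-2\ln2+\Big[\tfrac12+(K-1)\ln\big(1-\tfrac1{2K}\big)\Big].$$
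The last term vanishes for a large cavity, $K\to\infty$, and we obtain (1).

***Optimal profiles in a box.–*** We prove Theorem 2. The resistance $\mathcal R$ is of order $L$, $\ln L$ and $1$ for $d=1$, $d=2$ and $d\ge3$. So Theorem 1 applies, after decreasing $\varepsilon$ if necessary.

The lower bounds on $F$ come from a dual formula. Extend $J$ to $\mathbb Z^d$ by translation invariance and extend $u$ by zero. Let $\bar V$ consist of $V$ and its neighbours. Using $\ln(1+x)\le x$ at the cells of $\bar V\setminus V$,
$$\mathcal A(u)\ge\sum_{v\in\bar V}\ln\sum_wJ_{vw}e^{u_w-u_v}.$$
Let $p_{vw}$ be transition probabilities supported where $J_{vw}>0$, with current $f_{vw}=p_{vw}-p_{wv}$. Jensen's inequality gives

$$\mathcal A(u)\ge\sum_{w\in V}u_w\sum_vf_{vw}-\sum_{v\in\bar V}\mathcal H_v,\qquad\mathcal H_v=\sum_wp_{vw}\ln\frac{p_{vw}}{J_{vw}}.\tag{27}$$

*Wires.* Let $U=\ln(r/L)\to\infty$. A profile of mass at least $r$ has $u_m\ge U$ at some cell $m$. Put $b=2U/(L+1)$. Let a step towards $m$ have probability $je^{b-\varphi(b)}$, and a step away from $m$ have probability $je^{-b-\varphi(b)}$.

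The current into $m$ is $2\varphi'(b)$, and it is conserved elsewhere. We have $\mathcal H_v=b\varphi'(b)-\varphi(b)$ for $v\ne m$, and $\mathcal H_m\le C\min(b^2,1)\le C\varphi(b)$. So (27) gives $F(r)\ge(L-C)\varphi(b)$.

Conversely, take the tent $u_v=b'\min(v-1,L-v)$ of height $P=U+2\ln U$. Its mass is at least $cLe^P/P\ge r$. In (7) the contact terms vanish, and $h_v=\varphi(b')$ except at four cells at most, where $h_v\le C\varphi(b')$.

The function $\varphi$ is convex and comparable to $\psi$, so $\varphi(b')\sim\varphi(b)$ when $b'\sim b$. Hence $F(r)\sim L\varphi(2U/L)$, a quantity between $cU/L$ and $CU^2/L$.

With $U_t=\ln(t/L^2)$, the penalty in (3) is $r/t=e^{U-U_t}/L$. It is negligible at $U=U_t$, and it exceeds $F(r)$ unless $U\le(1+o(1))U_t$. This proves (4).

*A current for $d\ge2$.* Here $r_t=t^{1+o(1)}$, so $I(t)\sim F(t)$ by Lemma 2. Let $\mathfrak g$ be the symmetric fundamental solution on $\mathbb Z^d$, normalised by $\sum_{w\sim v}(\mathfrak g(v)-\mathfrak g(w))=\delta_{v0}$. We use the following standard facts [19]:

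- $\mathfrak g$ has a strict maximum at $0$, and $|\nabla\mathfrak g(v)|\le C(1+|v|)^{1-d}$;
- for $d=2$, $\mathfrak g(v)=-\frac1{2\pi}\ln(1+|v|)+O(1)$;
- for $d\ge3$, $\mathfrak g$ is positive and tends to zero at infinity.

For $v\ne0$, the edges entering the finite set $\{\mathfrak g>\mathfrak g(v)\}$ carry positive increments of $\mathfrak g$ with sum $1$. The point $v$ has at least $2d$ images under the lattice symmetries. Therefore
$$\sum_{w\sim v}\big(\mathfrak g(w)-\mathfrak g(v)\big)_+\le\frac1{2d},$$
and this is trivially true for $v=0$.

For a probability $\mu$ on $V$ and $0\le q\le2d$, define on edges $f_{vw}=q[(\mathfrak g*\mu)(w)-(\mathfrak g*\mu)(v)]$. By linearity and convexity,
$$\sum_vf_{vw}=q\mu_w,\qquad\sum_w(f_{vw})_+\le1,\qquad\sum_{v,w}|f_{vw}|^3\le C .$$

Call a cell *bad* if an edge at it has $|f|>c_0$, where $c_0$ is a small constant. There are at most $C$ bad cells. Put $p_{vw}=(f_{vw})_+$ on edges touching a bad cell, and $p_{vw}=j+f_{vw}/2$ on the other edges. Give the remaining probability, which is non-negative, to $p_{vv}$.

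Always $\mathcal H_v\le C$. If neither $v$ nor any of its neighbours is bad, a Taylor expansion gives
$$\mathcal H_v=\frac1{8j}\sum_wf_{vw}^2+O\Big(\mu_v^2+\sum_w|f_{vw}|^3\Big).$$
Let $\mathcal E(\mu)$ be the sum of $|\nabla(\mathfrak g*\mu)|^2$ over the edges touching $\bar V$. Then (27) yields

$$\mathcal A(u)\ge q\sum_v\mu_vu_v-\frac{q^2}{4j}\,\mathcal E(\mu)-C.\tag{28}$$

*Bulk samples.* For $d\ge3$ we have $\mathcal E(\mu)\le C$, so (28) gives $\mathcal A(u)\ge2d\max u-C$. Also $F(t)\le2d\ln t$ by Lemma 1(3).

Let $u$ attain $F(t)$. Apply the Sobolev inequality $\|w\|_{2d/(d-2)}\le C\|\nabla w\|_2$ to $w=\min(u_+,1)$. With (8), it shows that $u_v\ge1$ at no more than $C\ln^3t$ cells. The other cells have total mass at most $eK=o(t)$. Thus $\max u\ge\ln t-C\ln\ln t$, and $F(t)\sim2d\ln t$.

*Films.* For $d=2$, enlarge the sum defining $\mathcal E$ to a concentric box of side $3L$ and sum by parts. On the boundary of that box, $\mathfrak g(\cdot-v)=-\frac1{2\pi}\ln L+O(1)$ for all $v\in V$. The flux through the boundary is $1$, with absolute sum $O(1)$. Hence
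$$\mathcal E(\mu)\le\frac1{2\pi}\sum_{v,w}\mu_v\mu_w\ln\frac L{1+|v-w|}+C .$$

Let $\mathcal S=-\sum_v\mu_v\ln\mu_v$. For each $w\in V$, Jensen's inequality gives
$$\mathcal S-2\sum_v\mu_v\ln(1+|v-w|)\le\ln\sum_{v\in V}(1+|v-w|)^{-2}\le\ln\ln L+C .$$
So $\mathcal E(\mu)\le\frac1{2\pi}(\ln L-\mathcal S/2)+O(\ln\ln L)$. This is a lattice form of the logarithmic Hardy–Littlewood–Sobolev inequality.

Given $u$ of mass at least $t$, choose $\mu\propto e^u$, so that $\sum_v\mu_vu_v\ge\ln t-\mathcal S$. In (28) the coefficient of $\mathcal S$ is then $q^2/16\pi j-q$, which is non-negative for $q\ge16\pi j$. Therefore

$$\liminf\frac{F(t)}{\ln L}\ge\chi(a):=\max_{16\pi j\le q\le4}\Big(qa-\frac{q^2}{8\pi j}\Big).$$

In the three ranges of (5), $\chi(a)$ equals $16\pi j(a-2)$, $2\pi ja^2$ and $4a-2/\pi j$.

For the upper bound, measure $|v|$ from a central cell and take
$$u_v=p\,\Big(\ln\frac{L/3}{\max(|v|,\ell)}\Big)_+ .$$
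In the annulus $\ell+2\le|v|\le L/3-2$ we have $h_v=jp^2/|v|^2+O(|v|^{-3})$. All other cells contribute $O(1)$ in total. So the action is $2\pi jp^2\ln(L/\ell)+O(1)$, and the mass is at least a constant times $\ell^2(L/\ell)^p$.

For $a\le4$, take $p=4$ and $\ell=L^{2-a/2}$. For $a\ge4$, take $\ell=1$ and $p=\min(a,1/\pi j)$, and raise the central cell by $(a-p)\ln L$. By Lemma 1(3), raising it costs at most $4(a-p)\ln L$.

In each case the mass is at least a constant times $L^a$, and the action is at most $\chi(a)\ln L+O(1)$. Since $F$ is monotone and $\chi$ is continuous, $F(t)\sim\chi(a)\ln L$. This is (5). ∎

***Conclusion.–*** Under (H1) and (H2), the freezing of the Wigner time-delay holds in any geometry, while the cost of the frozen phase depends on the shape of the sample. The single action (2) gives the cavity law of [3], the minimal-cut power law, and the tails associated with anomalously localised states in wires and films.

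We leave three problems open. (*i*) Condition (H2) covers only part of the metallic regime. For wires one expects (4) whenever $g$ is large, which would require finer control of the determinant in Lemma 4. (*ii*) For $s<1$ we have only a bound, and the rate function of an extended sample is still to be found. (*iii*) Our proofs concern proper times at $E=0$ with Gaussian disorder. Other energies, other distributions, and the resonance widths that govern current relaxation in [5–7] are not treated.
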